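\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\title[Norm of Toeplitz and Hankel matrices with dependent entries]{Sharp lower bounds for the spectral norm of Toeplitz and Hankel matrices with non-deterministic stationary entries}
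\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the spectral norm of $n\times n$ symmetric Toeplitz and Hankel matrices with entries $X_j/\sqrt n$, where $\{X_j\}$ is stationary and ergodic with finite variance. For centred i.i.d. entries the norm is of order $\sqrt{\log n}$. Assuming only that $X_0$ is not a function of its past, we show that it is at least an explicit constant times $\sqrt{\log\log n}$, in probability along a set of $n$ of logarithmic density one. The order and the constant are optimal: up to a factor $1+\eps$, they are attained by sign sequences of nearly full entropy. If also $\E[\E(X_n\mid X_j,\,j\le0)^2]=O(n^{-\alpha})$ with $0<\alpha<1$, the optimal bound has $\alpha\log n$ in place of $\log\log n$. For regular sequences under Hannan's condition, which covers $\alpha>1$, we find the almost sure limit of the norm divided by $\sqrt{\log n}$. We also show that a sign subshift whose long words have trigonometric sums bounded by $c\sqrt{n\log\log n}$ has entropy at most $c$ bits, while for each $c>1$ the entropy can be arbitrarily close to one bit.
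\end{abstract}

\maketitle

\section{\large\textbf{Introduction and main results}}

The \textit{spectral norm} of a real symmetric matrix $A_n$ with eigenvalues $\lambda_1,\dots,\lambda_n$ is $\|A_n\|=\max_k|\lambda_k|$. We consider two matrices built from a real sequence $\{X_j\}_{j\in\Z}$.
\vskip2pt
\noindent\textbf{Toeplitz matrix:} $T_n=n^{-1/2}(X_{|i-j|})_{1\le i,j\le n}$.
\vskip2pt
\noindent\textbf{Hankel matrix:} $H_n=n^{-1/2}(X_{n+1-i-j})_{1\le i,j\le n}$. Reversing its rows gives $n^{-1/2}(X_{i-j})$, which has the same operator norm.
\vskip2pt
For standardized i.i.d. entries, the limiting spectral distributions exist and have unbounded support, by Bryc, Dembo and Jiang \cite{BDJ} and, for $T_n$, Hammond and Miller \cite{HM}. Bose and Sen \cite{BS} treated linear processes. Maurya \cite{Mau} computed the limiting moments for finite moving sums and showed that the support remains unbounded, so that the norm tends to infinity. This suggests two questions. Which dependent entries force the norm to tend to infinity? And by how much can dependence slow its growth?

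For independent entries, the order $\sqrt{\log n}$ was found by Meckes \cite{Mec} and Adamczak \cite{Ada}, in analogy with the theorem of Salem and Zygmund \cite{SZ} on random trigonometric polynomials. The exact constant is
\[
K=\sup\big\{\|\widehat g\|_4^2:\ \|g\|_2=1,\ \operatorname{supp}g\subset[0,1]\big\}=0.8288\ldots,
\]
where $\widehat g(t)=\int g(y)e(-ty)\,dy$ and $e(\theta)=\exp(2\pi\mathrm i\theta)$.

\begin{result}\label{res:SV}
\textbf{(Theorem 1, \cite{SV})} If the $X_j$ are i.i.d. with mean zero, variance one and a finite moment of some order greater than two, then $\|T_n\|/\sqrt{2\log n}\to K$ in probability.
\end{result}

Onatski \cite{Ona} extended this to rectangular Toeplitz matrices with independent entries. For dependent sequences, the closest results concern the periodogram. Its maximum was studied under weak dependence in \cite{ACH,LL}. At almost every fixed frequency, Peligrad and Wu \cite{PW} proved a central limit theorem for regular sequences (see also \cite{Bjo}). Under further conditions, Cuny, Merlev\`ede and Peligrad \cite{CMP} proved a law of the iterated logarithm at a fixed frequency. The norm involves about $n$ frequencies at once. We show that it can nevertheless be as small as the iterated logarithm suggests, and that it cannot be smaller unless the sequence is deterministic.

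Throughout, $S$ is an invertible ergodic measure preserving map of a standard probability space, $X_j=X_0\circ S^j$ is real and $\E X_0^2<\infty$. We fix an increasing filtration $\F_j=S^{-j}\F_0$. The sequence is \textit{adapted} if $X_0$ is $\F_0$-measurable. This always holds for the \textit{natural filtration} $\sigma(X_i:i\le j)$. Put $\E_j=\E(\,\cdot\mid\F_j)$ and $P_j=\E_j-\E_{j-1}$. For $k\in\Z$ and $\theta\in\T=\R/\Z$ let
\[
p_k=\|P_0X_k\|_2^2,\qquad D_j(\theta)=\sum_{k\in\Z}e(k\theta)P_jX_{j+k},\qquad f(\theta)=\E|D_0(\theta)|^2 .
\]
The series converges in $L^2(\PP\otimes d\theta)$, and $\int f=\sum p_k\le \E X_0^2$. The function $f$ is the spectral density of $\E_\infty X_j-\E_{-\infty}X_j$. We call $\{X_j\}$ \textit{regular} if it equals this sequence. Define
\[
f^*=\operatorname{ess\,sup}f\in[0,\infty],\qquad \beta_n=\frac1n\sum_{|k|\le 2n}(|k|+1)p_k .
\]
For the natural filtration, $f^*>0$ means exactly that $X_0$ is not a function of $X_{-1},X_{-2},\dots$. If $f^*>0$, then $0<\sum p_k<\infty$ gives
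\begin{equation}\label{eq:beta}
\beta_n\to0,\qquad \liminf_{n} n\beta_n>0,\qquad \sum_n\frac{\beta_n}{n}<\infty .
\end{equation}
From now on, $(A_n,\kappa)$ stands for either $(T_n,K)$ or $(H_n,K/\sqrt2)$.

Our first theorem is a lower bound which needs no mixing condition.

\begin{theorem}\label{thm:lower}
Suppose $f^*>0$ and $0<s<\kappa\sqrt{f^*}$. Then $\E\|A_n\|\ge s\sqrt{2\log(1/\beta_n)}$ for all large $n$. If $\{X_j\}$ is adapted, then also
\[
\PP\big(\|A_n\|\ge s\sqrt{2\log(1/\beta_n)}\big)\to1 .
\]
\end{theorem}

\begin{corollary}\label{cor:lower}
Suppose $\{X_j\}$ is adapted, $f^*>0$ and $0<s<\kappa\sqrt{f^*}$.
\begin{enumerate}
\item[(i)] $\PP(\|A_n\|\ge s\sqrt{2\log\log n})\to1$ along a set $\mathcal N$ of logarithmic density one, that is, with $\sum_{n\le N,\,n\notin\mathcal N}1/n=o(\log N)$.
\item[(ii)] If $\phi>0$ and $\sum_n n^{-1}\exp(-\phi(n)^2/2)=\infty$, then almost surely $\|A_n\|>s\phi(n)$ for infinitely many $n$.
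\item[(iii)] If $\|\E_0X_n\|_2^2=O(n^{-\alpha})$ with $0<\alpha\le1$, then $\PP(\|A_n\|\ge s\sqrt{2\alpha\log n})\to1$.
\end{enumerate}
\end{corollary}

The next two theorems show that all three parts are sharp. Call a positive function $\phi$, defined for large $n$, \textit{admissible} if $\phi(n')/\phi(n)\to1$ uniformly over $n\le n'\le2n$ and
\[
\sum_n n^{-1}\exp(-\phi(n)^2/2)<\infty .
\]
The main example is $\phi(n)=\sqrt{2(1+\eps)\log\log n}$.

\begin{theorem}\label{thm:signs}
Let $\phi$ be admissible and $0<\eps<1$. There are an integer $n_0$ and a stationary ergodic sequence $X_j\in\{-1,1\}$, with entropy at least $1-\eps$ bits per symbol, such that almost surely, for both matrices and all $n\ge n_0$,
\begin{equation}\label{eq:small}
\|A_n\|\le(1+\eps)\kappa\,\phi(n),\qquad
\max_\theta\Big|\sum_{j=0}^{n-1}X_je(j\theta)\Big|\le(1+\eps)\sqrt{n/2}\;\phi(n).
\end{equation}
For its natural filtration, $\sqrt{f^*}\ge1-\eps$.
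\end{theorem}

\begin{theorem}\label{thm:regular}
Let $\phi$ be admissible and $\eps>0$. There is a bounded stationary ergodic sequence of variance one, regular for its natural filtration (so $f^*\ge1$), which satisfies \eqref{eq:small} almost surely for all $n\ge n_0$. If $\phi(n)=\sqrt{2\alpha\log n}$ with $0<\alpha<1$, it can be chosen with $\|\E_0X_n\|_2^2=O(n^{-\alpha})$.
\end{theorem}

Under the condition of Hannan \cite{Han}, the growth rate of the independent case is restored.

\begin{theorem}\label{thm:hannan}
If $\{X_j\}$ is regular and $\sum_k\sqrt{p_k}<\infty$, then $\|A_n\|/\sqrt{2\log n}\to\kappa\sqrt{f^*}$ almost surely.
\end{theorem}

The proofs also yield a statement with no randomness in it.

\begin{corollary}\label{cor:subshift}
For $c>0$, let $h(c)$ be the supremum of the topological entropies, in bits, of the subshifts of $\{-1,1\}^{\Z}$ in which all sufficiently long words $x_0\dots x_{n-1}$ satisfy $\max_\theta|\sum_j x_je(j\theta)|\le c\sqrt{n\log\log n}$. Then $h(c)\le c$, and $h(c)=1$ for every $c>1$.
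\end{corollary}

\begin{remark}
\noindent (i) The assumption $f^*>0$ cannot be dropped. All words of the Rudin--Shapiro sequence \cite{Rud} have trigonometric sums $O(\sqrt n)$, so the associated stationary sequence has bounded $\|A_n\|$. By Corollary \ref{cor:subshift}, any uniform bound $o(\sqrt{n\log\log n})$ forces zero entropy. In contrast, at a single length $n$ there are exponentially many sign vectors with sums $O(\sqrt n)$, by Spencer \cite{Spe}.

\noindent (ii) An adapted sequence with $\|\E_0X_n\|_2^2=O(n^{-\alpha})$ and $\alpha>1$ satisfies the hypotheses of Theorem \ref{thm:hannan}, by the Cauchy--Schwarz inequality on dyadic blocks. By Theorem \ref{thm:regular}, the conclusion can fail for every $\alpha<1$.

\noindent (iii) For the moving sums of $2m+1$ standardized i.i.d. variables studied in \cite{Mau}, the limit in Theorem \ref{thm:hannan} is $(2m+1)\kappa$.
\end{remark}

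We first reduce the norm to finitely many weighted trigonometric sums. For the lower bound, we show that the martingale differences $D_j(\theta)$, used at one frequency in \cite{PW}, approximate these sums at about $1/\beta_n$ neighbouring frequencies simultaneously. A Riesz product then finds a large value among them. The examples use ideas from discrepancy theory: a random walk with frozen constraints \cite{LM}, exponential potentials \cite{LRR}, nearly isotropic steps \cite{BG,Ban}, and \v Sid\'ak's inequality as in \cite{Gia}. Here these have to work at all scales and positions together, with an arbitrarily small loss in the constant and in the entropy.

Section \ref{sec:prelim} contains the reduction and some standard tools. Theorem \ref{thm:lower} and Corollary \ref{cor:lower} are proved in Section \ref{sec:lower}. Theorems \ref{thm:signs} and \ref{thm:regular} and Corollary \ref{cor:subshift} are proved in Section \ref{sec:sharp}, and Theorem \ref{thm:hannan} in Section \ref{sec:hannan}.

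\section{\large\textbf{Preliminaries}}\label{sec:prelim}

The letters $c,C$ denote positive constants which may change from line to line.

\begin{definition}
A \textit{weight} is a function $w:\R\to\mathbb C$ of finite total variation $\TV(w)$ which vanishes outside $(-1,1)$. Put $\tau(w)=\|w\|_2/\sqrt2$. For a complex sequence $x$, let
\[
Z_n(x;w,\theta)=n^{-1/2}\sum_jw(j/n)e(j\theta)x_j,\qquad L_n=\re Z_n,
\]
and $L_n^*(x;w)=\max_\theta|L_n(x;w,\theta)|$.
\end{definition}

The following deterministic lemma accounts for the constant $\kappa$. We write $A_n(x)$ for the matrix built from $x$.

\begin{lemma}\label{lem:reduce}
Let $0<\eps<1$. There are a weight $w_0$ with $\tau(w_0)>(1-\eps)\kappa$ and a finite set $\W$ of weights with $\tau(w)<(1+\eps)\kappa$ such that, for all large $n$ and every real sequence $x$,
\[
L_n^*(x;w_0)\le\|A_n(x)\|\le\max_{w\in\W}L_n^*(x;w).
\]
\end{lemma}

\begin{proof}
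In the Toeplitz case let $y_j=x_{|j|}$ and $\chi=\one_{\{0\}}+2\cdot\one_{(0,1)}$. In the Hankel case let $y_j=x_j$ and $\chi=\one_{(-1,1)}$. For $u,v\in\ell^2(\Z)$ put
\[
B(u,v)=n^{-1/2}\re\sum_{|j|<n}y_j\sum_iu_{i+j}\overline{v_i},\qquad
M=n^{-1/2}\max_\theta\Big|\sum_{|j|<n}y_je(j\theta)\Big| .
\]
Then $|B(u,v)|\le M\|u\|\|v\|$, and $\|A_n\|$ is the supremum of $|B(u,v)|$ over unit vectors supported on $\{1,\dots,n\}$. In the Toeplitz case we may take $u=v$, and we always take $g=h$ below.

For a function $g$ let $g^{[\theta]}_i=n^{-1/2}g(i/n)e(i\theta)$. For $g,h\in C_c^\infty(\R)$ let
\[
w_{g,h}(t)=\chi(t)\int g(z+t)\overline{h(z)}\,dz .
\]
The Riemann sums of this integral with mesh $1/n$ have error $O(n^{-2})$, uniformly in $t$. Since $n^{-1/2}|y_j|\le\|A_n\|$ for $|j|<n$, we get, uniformly in $x$ and $\theta$,
\begin{equation}\label{eq:B}
B(g^{[\theta]},h^{[\theta]})=L_n(x;w_{g,h},\theta)+O(\|A_n\|/n).
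\end{equation}
By Plancherel's theorem and the Cauchy--Schwarz inequality,
$\tau(w_{g,h})\le(\kappa/K)\|\widehat g\|_4\|\widehat h\|_4$, with equality if $g=h$ is supported in $[0,1]$. Choose $g\in C_c^\infty(0,1)$ with $\|g\|_2<1$ and $\|\widehat g\|_4^2>(1-\eps)K$. Then \eqref{eq:B} gives the first inequality with $w_0=w_{g,g}$.

For the second inequality, fix a small $\delta>0$ and let $m=\lceil\delta n\rceil$. Given $u$, put $u^\theta_i=m^{-1/2}\sum_{r=0}^{m-1}e(r\theta)u_{i-r}$, and define $v^\theta$ in the same way. Since $B$ is invariant under simultaneous shifts,
\[
B(u,v)=\int_\T B(u^\theta,v^\theta)\,d\theta .
\]
We have $u^\theta=U_\theta^{[\theta]}$, where $U_\theta=\sum_{l=1}^ne(-l\theta)u_l\psi_l$ and $\psi_l=\sqrt{n/m}\,\one_{[l/n,(l+m)/n)}$. For all large $n$, the unit vectors $\psi_l$ lie in a fixed compact subset of $L^2(0,1+2\delta)$. So they are within distance $\delta$ of a fixed finite dimensional space $\mathcal E\subset C_c^\infty(0,1+2\delta)$. Let $g_\theta$ be the orthogonal projection of $U_\theta$ on $\mathcal E$. By Parseval's identity,
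\[
\int\|g_\theta\|_2^2\,d\theta\le\int\|U_\theta\|_2^2\,d\theta=1,\qquad \int\|U_\theta-g_\theta\|_2^2\,d\theta\le\delta^2 .
\]
As $U_\theta$ is constant on each $[i/n,(i+1)/n)$, it follows that $\int\|u^\theta-g_\theta^{[\theta]}\|^2d\theta\le4\delta^2$ for large $n$. Define $h_\theta$ from $v$ likewise. Replace $u^\theta,v^\theta$ by $g_\theta^{[\theta]},h_\theta^{[\theta]}$, and then replace the directions of $g_\theta,h_\theta$ by points of a finite $\delta$-net $\mathcal E_0$ of the unit sphere of $\mathcal E$. With \eqref{eq:B} this gives, for large $n$ and an absolute constant $C$,
\[
\|A_n\|\le\max_{g,h\in\mathcal E_0}L_n^*(x;w_{g,h})+C\delta M .
\]
By scaling, $\tau(w_{g,h})\le\kappa\sqrt{1+2\delta}$. Also $M\le4L_n^*(x;\chi/4)+4L_n^*(x;\mathrm i\chi/4)$ and $\tau(\chi/4)<\kappa$. Let $\W$ consist of all these weights multiplied by $1+8C\delta$, with $\delta$ small.
\end{proof}

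We use Bernstein's inequality in the following form. If $q\ge7$ is an integer and $F$ is a real trigonometric polynomial of degree at most $n$, then
\begin{equation}\label{eq:bernstein}
\max_{\theta\in(qn)^{-1}\Z}|F(\theta)|\ge(1-\pi/q)\|F\|_\infty .
\end{equation}

\begin{result}\label{res:delyon}
\textbf{(Delyon \cite{Del})} Let $\xi_j$ be finitely many real square integrable martingale differences, and $V=\sum_j(\frac13\xi_j^2+\frac23\E_{j-1}\xi_j^2)$. For $y,v>0$,
\[
\PP\Big(\Big|\sum_j\xi_j\Big|\ge y,\ V\le v\Big)\le2\exp(-y^2/2v).
\]
\end{result}

\noindent Indeed, $\exp(t-t^2/6)\le1+t+t^2/3$ gives $\E\exp(\lambda\sum\xi_j-\lambda^2V/2)\le1$.

\begin{result}\label{res:WW}
\textbf{(Bourgain \cite{Bou})} If $b\in L^2$ is orthogonal to all eigenfunctions of $S$, then $\sup_\theta|n^{-1}\sum_{j=1}^ne(j\theta)\,b\circ S^j|\to0$ almost surely.
\end{result}

Let $\Lambda$ be the countable group of $\theta\in\T$ such that $e(\theta)$ is an eigenvalue of $S$.

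\begin{lemma}\label{lem:ergodic}
Let $b\in L^1$, let $u$ be a weight, and put $m_n(\theta)=n^{-1}\sum_ju(j/n)e(j\theta)\,b\circ S^j$. Then $m_n(0)\to\E b\int u$ almost surely. For each $\eta>0$ there is a finite set $F\subset\Lambda$ such that almost surely
\[
\limsup_n\ \sup\big\{|m_n(\theta)|:\dist(\theta,F)\ge(\log n)/n\big\}\le\eta .
\]
\end{lemma}

\begin{proof}
The first claim follows from the ergodic theorem, since $u$ is a uniform limit of step functions. For the second, write $b$ as the sum of a finite combination of eigenfunctions, an $L^2$ function orthogonal to all eigenfunctions, and a function of small $L^1$ norm. Summation by parts gives
\begin{equation}\label{eq:abel}
\Big|\sum_ju(j/n)e(j\theta)\Big|\le\TV(u)/\dist(\theta,\Z),
\end{equation}
which handles the first part. The second is handled by summation by parts and Result \ref{res:WW} for $S$ and $S^{-1}$, and the third by the ergodic theorem.
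\end{proof}

We shall often use the identity
\begin{equation}\label{eq:square}
(\re z)^2=\tfrac12|z|^2+\tfrac12\re z^2 .
\end{equation}

\section{\large\textbf{Lower bound for $\|A_n\|$}}\label{sec:lower}

A \textit{stationary martingale difference sequence} is a sequence $d_j=d_0\circ S^j$ with $d_0\in L^2$ complex and $P_0d_0=d_0$. We first show that its sums at $N$ neighbouring frequencies reach the height of $N$ independent Gaussian variables.

\begin{lemma}\label{lem:max}
Let $d$ be a stationary martingale difference sequence, $w$ a weight, $2\theta\notin\Lambda$ and $0<s<\tau(w)\|d_0\|_2$. Let $N=N_n\to\infty$ with $N=o(n)$. Let $G=G_n\subset\{1,\dots,N\}$ be $\F_{-n}$-measurable with $|G|\ge N/2$. There are $c>0$ and events $\Omega_n$, which almost surely occur for all large $n$, such that
\[
\PP\Big(\Omega_n\cap\Big\{\max_{t\in G}L_n(d;w,\theta+t/n)\le s\sqrt{2\log N}\Big\}\Big)=O(N^{-c}).
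\]
\end{lemma}

\begin{proof}
Write $d_0=P_0(d_0\one_{\{|d_0|\le R\}})+d_0'$ and fix $\eps>0$. For $L_n(d';w,\cdot)$, the quantity $V$ of Result \ref{res:delyon} is bounded at all frequencies by one ergodic average, with limit $2\|w\|_\infty^2\|d_0'\|_2^2$. For large $R$ this limit is less than $\eps^2/4$. The probability that the average is at most $\eps^2/4$ and that $|L_n(d';w,\theta+t/n)|>\eps\sqrt{\log N}$ for some $t\le N$ is at most $2/N$. So we may assume that $d_0$ is bounded, and by scaling that $\tau(w)\|d_0\|_2=1$.

Choose $b\in(s,1)$ and $\eta\in(0,1)$ with $b(1+\eta)^2<1$ and $b(1-\eta)^2>s$. Let
\[
\xi_j(t)=n^{-1/2}\re\big[w(j/n)e(j\theta+jt/n)d_j\big].
\]
Let $\Omega_n$ be the event that $|\sum_j\xi_j(t)^2-1|\le\eta$ for all $t\le N$. By \eqref{eq:square} and Lemma \ref{lem:ergodic}, it occurs for all large $n$, almost surely. Put $a=b\sqrt{2\log N}$ and
\[
\rho_j(t)=\prod_{-n<i\le j}\big(1+a\xi_i(t)\big),\qquad \nu_t=\inf\{j:\rho_j(t)>N^b\}.
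\]
For large $n$ these are positive martingales of mean one. Since $a^3/\sqrt n\to0$, we have uniformly
\begin{equation}\label{eq:logrho}
\log\rho_j(t)=a\sum_{i\le j}\xi_i(t)-\frac{a^2}2\sum_{i\le j}\xi_i(t)^2+o(1).
\end{equation}
Hence, for fixed $q$, the power $\rho_j(t)^q$ is the martingale with parameter $qa$ multiplied by $\exp(\frac12a^2(q^2-q)\sum_{i\le j}\xi_i(t)^2+o(1))$. Taking $q=1\pm\eta$ gives
\begin{equation}\label{eq:tails}
\begin{aligned}
\E\big[\rho_{\nu_t}(t);\ \nu_t\le n,\ \Omega_n\big]&\le2N^{-\eta b+\eta b^2(1+\eta)^2}=O(N^{-c}),\\
\E\big[\rho_n(t);\ \rho_n(t)\le N^{sb},\ \Omega_n\big]&\le2N^{\eta sb-\eta b^2(1-\eta)^2}=O(N^{-c}).
\end{aligned}
\end{equation}

We claim that $U=|G|^{-1}\sum_{t\in G}\rho_{n\wedge\nu_t}(t)$ is close to one. By orthogonality of martingale increments,
\[
\E(U-1)^2\le\frac{Ca^2}{N^2}\cdot\frac1n\sum_{|j|<n}\E\Big|\sum_{t\in G}\rho_{j-1}(t)\one_{\{\nu_t\ge j\}}e(jt/n)\Big|^2 .
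\]
The inner sum equals
\[
\E_{j-1}\sum_{t\in G}\rho_{n\wedge\nu_t}(t)e(jt/n)-\sum_{t\in G:\ \nu_t<j}\rho_{n\wedge\nu_t}(t)e(jt/n).
\]
The characters $j\mapsto e(jt/n)$ are orthonormal on $\Z/n\Z$. For the first term we use Jensen's inequality and Parseval's identity. The second is a partial sum when $G$ is ordered by $\nu_t$. For each sample point we apply to it the Rademacher--Menshov inequality: the maximal partial sum of $N$ orthogonal functions has $L^2$ norm at most $C\log N$ times that of the full sum. Since $\rho_{n\wedge\nu_t}(t)\le2N^b$ has mean one,
\[
\E(U-1)^2\le\frac{C\log^3N}{N^2}\sum_{t\le N}\E\rho_{n\wedge\nu_t}(t)^2\le CN^{b-1}\log^3N .
\]

Thus $U\ge1/2$ outside an event of probability $O(N^{-c})$. By \eqref{eq:tails} and Markov's inequality, on $\Omega_n$ and outside another such event, the indices with $\nu_t\le n$ or $\rho_n(t)\le N^{sb}$ contribute less than $1/2$ to $U$. So some $t\in G$ has $\rho_n(t)>N^{sb}$. For this $t$, \eqref{eq:logrho} gives
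\[
\sum_j\xi_j(t)\ge\tfrac12\big(s+b(1-\eta)-o(1)\big)\sqrt{2\log N}>s\sqrt{2\log N}.\qedhere
\]
\end{proof}

The next lemma transfers this to a general sequence.

\begin{lemma}\label{lem:general}
Let $w$ be a weight with $\tau(w)>0$, let $0<s<\tau(w)\sqrt{f^*}$, and put $\widetilde X_j=\E_{n-1}X_j$. Then $\PP\big(L_n^*(\widetilde X;w)\ge s\sqrt{2\log(1/\beta_n)}\big)\to1$.
\end{lemma}

\begin{proof}
Choose $\gamma\in(1,2)$ and $s_1$ with $s\gamma<s_1<\tau(w)\sqrt{f^*}$. Put $N=\lfloor\beta_n^{-1/\gamma^2}\rfloor$. By \eqref{eq:beta}, $N\to\infty$, $N=o(n)$ and $N^\gamma\beta_n\to0$. Let $\Theta$ be the set of $\theta$ such that $2\theta\notin\Lambda$, $D(\theta)$ is a stationary martingale difference sequence, and $\tau(w)\sqrt{f(\theta)}>s_1$. It has positive measure. We write $\|\cdot\|$ for the norm of $L^2(\PP\otimes d\theta)$. For $|i|<n$ define
\[
F_i(\theta)=\sum_{|k|\le2n}w\Big(\frac{i+k}n\Big)e(k\theta)P_iX_{i+k},\qquad Y(\theta)=\E_{-n}L_n(X;w,\theta).
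\]
For $\vartheta=\theta+t/n$ with $1\le t\le N$, we have
\begin{equation}\label{eq:split}
L_n(\widetilde X;w,\vartheta)=Y(\vartheta)+L_n(D(\theta);w,\vartheta)+R(\theta,t),
\end{equation}
where
\[
R(\theta,t)=n^{-1/2}\re\sum_{|i|<n}e(i\vartheta)\big[F_i(\vartheta)-w(i/n)D_i(\theta)\big].
\]
This is a sum of martingale differences. For every $t$, they are bounded by $n^{-1/2}\Gamma_i(\theta)$, where
\[
\Gamma_i(\theta)=\sup_{0\le u\le N/n}|F_i(\theta+u)-w(i/n)D_i(\theta)| .
\]

We show that $n^{-1}\sum_{|i|<n}\|\Gamma_i\|^2\to0$. By Parseval's identity and the bounded variation of $w$,
\[
\frac1n\sum_{|i|<n}\|F_i-w(i/n)D_i\|^2\le C\sum_kp_k\min(1,|k|/n)\to0 .
\]
Also $\|F_i(\cdot+u)-F_i\|^2\le C\sum_{|k|\le2n}p_k|ku|^\gamma\le C(nu)^\gamma\beta_n$. Now subdivide $[0,N/n]$ dyadically, and at level $l$ bound the largest of the $2^l$ increments by their $\ell^2$ norm. This gives
\begin{align*}
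\Big\|\sup_{0\le u\le N/n}|F_i(\cdot+u)-F_i|\Big\|&\le\sum_{l\ge0}2^{l/2}\|F_i(\cdot+2^{-l}N/n)-F_i\|\\
&\le C(N^\gamma\beta_n)^{1/2}\sum_{l\ge0}2^{l(1-\gamma)/2}\to0,
\end{align*}
uniformly in $i$, as required.

Fix $\eta>0$. The variable $n^{-1}\sum_i(\frac13\Gamma_i^2+\frac23\E_{i-1}\Gamma_i^2)$ is therefore at most $\eta^2/4$ with $\PP\otimes d\theta$-probability tending to one. By Result \ref{res:delyon} and a union bound, $\max_{t\le N}|R(\theta,t)|\le\eta\sqrt{\log N}$ with $\PP\otimes d\theta$-probability tending to one.

Since $\|Y\|\le C$, Markov's inequality shows that the $\F_{-n}$-measurable set
\[
G(\theta)=\big\{1\le t\le N:\ |Y(\theta+t/n)|\le\eta\sqrt{\log N}\big\}
\]
has at least $N/2$ elements with $\PP\otimes d\theta$-probability tending to one. When it does not, replace it by $\{1,\dots,N\}$. Apply Lemma \ref{lem:max} to $D(\theta)$, $G(\theta)$ and $s_1$ for each $\theta\in\Theta$, and integrate over $\Theta$ by dominated convergence. By \eqref{eq:split},
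\[
L_n^*(\widetilde X;w)\ge(s_1-2\eta)\sqrt{2\log N}
\]
for all pairs $(\omega,\theta)$ with $\theta\in\Theta$, except for a set of measure $o(1)$. This inequality does not involve $\theta$, so it holds with probability tending to one. Finally $\log N\sim\gamma^{-2}\log(1/\beta_n)$, and $s_1-2\eta>s\gamma$ for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $w_0$ in Lemma \ref{lem:reduce} and $s'$ with $s<s'<\tau(w_0)\sqrt{f^*}$. By Lemma \ref{lem:general}, $\|A_n(\widetilde X)\|\ge s'\sqrt{2\log(1/\beta_n)}$ with probability tending to one. In the adapted case $A_n(\widetilde X)=A_n$. In general $\E\|A_n(\widetilde X)\|\le\E\|A_n\|$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
(i) Take $\mathcal N=\{n\ge3:\beta_n\le1/\log n\}$. By \eqref{eq:beta}, the sum of $1/(n\log n)$ over the other $n\ge3$ is finite. Kronecker's lemma gives the density.

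(ii) By \eqref{eq:beta}, $\beta_n<\exp(-\phi(n)^2/2)$ for infinitely many $n$. Along these $n$, $\PP(\|A_n\|>s\phi(n))\to1$, and Fatou's lemma applies.

(iii) Here $p_k=0$ for $k<0$, and $\sum_{k\ge l}p_k\le\|\E_0X_l\|_2^2$. So $n\beta_n\le\sum_{l=0}^{2n}\|\E_0X_l\|_2^2$ and $\beta_n=O(n^{-\alpha}\log n)$. Apply Theorem \ref{thm:lower} with a slightly larger $s$.
\end{proof}

\section{\large\textbf{Sharpness of the lower bound}}\label{sec:sharp}

Fix an admissible $\phi$ and put $\phi_k=\max\{\phi(n):2^k\le n<2^{k+1}\}$. Then $\phi(n)\sim\phi_k$ on this range, $\phi_{k+1}/\phi_k\to1$, and $\sum_k\exp(-\phi_k^2/2)<\infty$. In particular $\phi_k\to\infty$.

\begin{definition}
A \textit{window of level $k$} is a set of integers $I=2^kz+[-2^{k+2},2^{k+2})$ with $z\in\Z$. Each integer lies in eight windows of each level.
\end{definition}

The first lemma replaces the required bounds by $O(|I|)$ linear inequalities in each window.

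\begin{lemma}\label{lem:windows}
Let $0<\eps<1$ and let $\W$ be a finite set of weights with $\tau(w)<1$. There are $Q\ge1$, $k_1$ and, for each window $I$ of level $k\ge k_1$, a set $\V_I=-\V_I$ of at most $Q2^k$ real vectors supported on $I$, with the following properties.
\begin{enumerate}
\item[(a)] Every $v\in\V_I$ has $\|v\|_\infty\le Q2^{-k/2}$. At most $Q$ of them, called exceptional, have $\|v\|_2>1$.
\item[(b)] For each $k_0\ge k_1$ there are $n_0$ and $C_0$ as follows. Suppose $n\ge n_0$, $a\in\Z$, and the real sequence $x$ satisfies
\begin{equation}\label{eq:slab}
|\langle v,x\rangle|\le\phi_k\quad\text{for all }v\in\V_I
\end{equation}
for every window $I\subset[a-10n,a+10n]$ of any level $k\ge k_0$. Then $|x_a|\le C_0$ and $L_n^*(x_{a+\cdot};w)\le(1+\eps)\phi(n)$ for all $w\in\W$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\one_{[0,1)}\in\W$. Fix large integers $q,r$, depending only on $\W$ and $\eps$. For the window with parameters $k,z$, let $\V_I$ consist of the functionals
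\[
x\mapsto\pm L_{n'}(x_{a'+\cdot};\zeta w,\theta).
\]
Here $w\in\W$, $\zeta^q=1$, $\theta\in(q2^{k+1})^{-1}\Z/\Z$, and $a'\in[2^kz,2^k(z+1))$ and $n'\in[2^k,2^{k+1})$ are multiples of $2^{k-r}$. By \eqref{eq:square} and \eqref{eq:abel}, the corresponding vector has
\[
\|v\|_2^2\le\tau(w)^2+C2^{-k}+C2^{-k}/\dist(2\theta,\Z).
\]
For large $k$, this exceeds one for only boundedly many $\theta$ of the grid. This proves (a).

For large $q$, \eqref{eq:slab} and \eqref{eq:bernstein} give
\begin{equation}\label{eq:grid}
\max_\theta|Z_{n'}(x_{a'+\cdot};w,\theta)|\le(1+\eps/3)\phi_k .
\end{equation}
Write $M(J)=\max_\theta|\sum_{j\in J}x_je(j\theta)|$. Taking $w=\one_{[0,1)}$, we get $M(J)\le2\cdot2^{k/2}\phi_k$ for each dyadic interval $J$ of length $2^k\le n$, $k\ge k_0$, which meets $[a-2n,a+2n]$. Level $k_0$ gives $|x_j|\le C_0$ on this range. An interval $J$ in this range, of length at most $2^l\le n$, is the disjoint union of at most two dyadic intervals of each level in $[k_0,l]$ and at most $2^{k_0+1}$ points. So for large $l$,
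\begin{equation}\label{eq:short}
M(J)\le4\sum_{k_0\le k\le l}2^{k/2}\phi_k+2^{k_0+1}C_0\le15\cdot2^{l/2}\phi_l .
\end{equation}

Now let $2^k\le n<2^{k+1}$, and round $a,n$ down to multiples $a',n'$ of $2^{k-r}$. By the Jordan decomposition, $w$ is an integral of indicators of half-lines with endpoints in $[-1,1]$, against a complex measure of total variation at most $2\TV(w)$. Therefore $j\mapsto w(\frac{j-a}n)-w(\frac{j-a'}{n'})$ is such an integral of indicators of intervals in $[a-2n,a+2n]$ with at most $2^{k-r+1}$ points. By \eqref{eq:grid} and \eqref{eq:short},
\[
L_n^*(x_{a+\cdot};w)\le(1+\eps/3)\phi_k+30\TV(w)2^{(1-r)/2}\phi_{k-r+1}.
\]
This is at most $(1+\eps)\phi(n)$ if $r$ was chosen large and $n\ge n_0$.
\end{proof}

We apply Lemma \ref{lem:windows} to the set consisting of $\sqrt2(1+\eps)^{-1}\one_{[0,1)}$ and, for both matrices, the weights of the finite set in Lemma \ref{lem:reduce} divided by $(1+\eps)\kappa$. Given $k_0$, let $\mathcal C_N\subset\R^N$ be the set of $(x_0,\dots,x_{N-1})$ which satisfy \eqref{eq:slab} for all windows $I\subset[0,N)$ of level at least $k_0$. Only these windows are considered below.

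\begin{remark}\label{rem:limit}
Let $\mu_N$ be probability measures on $(1+\eps)\mathcal C_N$. Extend $x$ by zero, and let $\bar\mu_N$ be the law of $x_{a+\cdot}$, where $a$ is independent and uniform on $\{0,\dots,N-1\}$. Any weak limit point $\mu$ of $\bar\mu_N$ is stationary. For fixed $n\ge n_0$, the bound $|X_0|\le2C_0$ and the bounds \eqref{eq:small}, with $(1+\eps)^3$ in place of $1+\eps$, are closed conditions which hold with $\bar\mu_N$-probability $1-O(n/N)$. So they hold almost surely under $\mu$, and under almost every ergodic component of $\mu$. As $\eps$ is arbitrary, the change of factor is harmless.
\end{remark}

\noindent\textbf{Sign sequences.} The next lemma is a form of the vector colouring theorem of Bansal and Garg \cite{BG}. We include a proof.

\begin{lemma}\label{lem:isotropic}
Let $0<\rho<1$, $m\ge1$, and let $W\subset\R^m$ be a subspace with $\dim W\ge\rho m$. There is a centred random unit vector $u\in W$, taking finitely many values, whose covariance $U$ satisfies $\rho U\preceq\diag U$.
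\end{lemma}

\begin{proof}
It suffices to find such a $U$ among the positive semidefinite matrices of trace one with range in $W$. We then let $u$ be an eigenvector with a random sign, chosen with probability equal to its eigenvalue. If there is no such $U$, the separation theorem gives a positive semidefinite $Z$ with $\Tr Z(\diag U-\rho U)<0$ for all these matrices. By compactness we may take $Z$ positive definite. Then $u^T(\diag Z)u<\rho\,u^TZu$ on $W\setminus\{0\}$. So the positive definite matrix $(\diag Z)^{-1/2}Z(\diag Z)^{-1/2}$ has at least $\rho m$ eigenvalues greater than $1/\rho$. Its trace is $m$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:count}
Let $(1+\eps)^{-2}<\rho<1$. If $k_0$ is large enough, then for every $N$ the set $(1+\eps)\mathcal C_N$ contains at least $(1+\rho)^{\rho N}$ points of $\{-1,1\}^N$.
\end{lemma}

\begin{proof}
Put $\sigma_0=1$ and $\sigma_\ell=3Q\gamma^{\ell/2}$ for $\ell\ge1$, where $\gamma\in(0,1)$ is so small that
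\[
B:=\rho^{-1/2}\sum_{\ell\ge0}(\ell+1)\sigma_\ell<1+\eps .
\]
Choose $k_0$ so that $\exp(-\phi_k^2/2)\le\gamma$ and $B\phi_k+2Q2^{-k/4}<(1+\eps)\phi_k$ for $k\ge k_0$, and
\begin{equation}\label{eq:budget}
8\sum_{k\ge k_0}\Big(Q\gamma^{-1}\exp(-\phi_k^2/2)+(Q+1)2^{-k/4}\Big)\le1-\rho .
\end{equation}
Fix $N$. We run a random walk $y$ in $[-1,1]^N$, from $0$, with a step length $\delta$ that will tend to zero. Implied constants may depend on everything except $\delta$.

\textit{Phases and potentials.} Let $\A=\{j:|y_j|<1-\delta\}$. Only coordinates in $\A$ will move, so $\A$ decreases. A window $I$ of level $k$ is \textit{active} while $|\A\cap I|>2^{k/4}$. An active window is in \textit{phase} $\ell$ while $\gamma^{\ell+1}|I|<|\A\cap I|\le\gamma^\ell|I|$. Let $y^0,\A^0$ be the values of $y,\A$ at the start of this phase. Every non-exceptional $v\in\V_I$ satisfies $\sum_{j\in\A^0}v_j^2\le\sigma_\ell^2$. Put $\lambda=(\ell+1)\phi_k/\sqrt\rho$. For such $v$ let $t_j=\lambda v_j/\sigma_\ell$ and
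\[
\Psi_v(y)=\prod_{j\in\A^0}\Big[\exp(-t_jy_j^0)(\cosh t_j+y_j\sinh t_j)\Big]^\rho .
\]
Let $\Phi_I$ be the sum of these functions. Jensen's inequality and Hoeffding's lemma, for a random sign of given mean, give
\[
\Psi_v(y)\ge\exp\big(\rho\lambda\langle v,y-y^0\rangle/\sigma_\ell\big),\qquad\Psi_v(y^0)\le\exp(\rho\lambda^2/2).
\]
Call $v$ \textit{tight} if $\langle v,y-y^0\rangle\ge\lambda\sigma_\ell$; then $\Psi_v(y)\ge\exp(\rho\lambda^2)$. As long as
\begin{equation}\label{eq:potential}
\Phi_I(y)\le\Phi_I(y^0)+1,
\end{equation}
the number of tight vectors of $I$ is therefore at most
\[
2Q2^k\exp\big(-(\ell+1)^2\phi_k^2/2\big)\le Q\gamma^{-1}\exp(-\phi_k^2/2)\,|\A\cap I| .
\]

\textit{The walk.} If \eqref{eq:potential} fails for an active window, we abort. If $\A$ is empty, we output the vector of signs of $y$. Otherwise let $W$ be the space of vectors supported on $\A$ which, for every active $I$, are orthogonal to its tight vectors, its exceptional vectors and $\nabla\Phi_I(y)$. The last two kinds give at most $Q+1\le(Q+1)2^{-k/4}|\A\cap I|$ conditions. At each level $\sum_I|\A\cap I|\le8|\A|$, so \eqref{eq:budget} gives $\dim W\ge\rho|\A|$. We replace $y$ by $y+\delta u$, with $u$ from Lemma \ref{lem:isotropic}. Each step raises $\|y\|_2^2$ by $\delta^2$ on average. Hence the expected number of steps is at most $N\delta^{-2}$.

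Consider any function $\Psi(y)=\prod_j(1+b_jy_j)^\rho$ with all $|b_j|<1$, and put $g_j=b_j/(1+b_jy_j)$. Then
\begin{equation}\label{eq:super}
\Tr(U\nabla^2\Psi)=\rho\Psi\cdot g^T(\rho U-\diag U)g\le0 .
\end{equation}
So the conditional mean of an increment of $\Psi$ is at most $O(\delta^3)$. Each $\Psi_v$ is a bounded multiple of one of finitely many such functions. Since $u\perp\nabla\Phi_I$, the increments of $\Phi_I$ are also $O(\delta^2)$ in absolute value. Over one phase, the positive parts of their conditional means thus have total expectation $O(\delta)$, and the martingale part has variance $O(\delta^2)$. There are finitely many windows and phases. By the inequalities of Markov and Doob, the probability of aborting tends to zero with $\delta$.

\textit{The output.} Once $v$ is tight, $\langle v,y\rangle$ is constant for the rest of the phase. So for non-exceptional $v$ it rises by at most $\lambda\sigma_\ell+O(\delta)$ in phase $\ell$. For exceptional $v$ it is constant while $I$ is active. After $I$ becomes inactive, $\langle v,y\rangle$ changes by at most $2Q2^{-k/4}$. Hence every output $x$ satisfies
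\[
\langle v,x\rangle\le B\phi_k+2Q2^{-k/4}+O(\delta).
\]
Since $\V_I=-\V_I$, we get $x\in(1+\eps)\mathcal C_N$ for small $\delta$.

Finally, fix a sign vector $x$ and apply \eqref{eq:super} to $\Psi(y)=\prod_j(1+\rho x_jy_j)^\rho$. Its expected final value is at most $1+O(\delta)$. So $x$ is the output with probability at most $(1+o(1))(1+\rho)^{-\rho N}$. The probabilities of all outputs add up to $1-o(1)$, and the lemma follows as $\delta\to0$.
\end{proof}

For a stationary sign sequence with its natural filtration, the entropy $h$ in bits is the mean binary entropy of $q=\PP(X_0=1\mid\F_{-1})$. The binary entropy of $q$ is at most $2\sqrt{q(1-q)}$, and $\E[4q(1-q)]=p_0$. Therefore
\begin{equation}\label{eq:entropy}
h\le\sqrt{p_0}\le\sqrt{f^*}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:signs}]
Choose $\rho$ in Lemma \ref{lem:count} with $\rho\log_2(1+\rho)>1-\eps$. Let $\mu_N$ be uniform on the sign vectors in $(1+\eps)\mathcal C_N$, and let $\mu$ be as in Remark \ref{rem:limit}. By subadditivity and concavity of entropy, as in the proof of the variational principle \cite[Theorem 8.6]{Wal}, $\mu$ has entropy at least $\rho\log_2(1+\rho)$. This entropy is the average of those of the ergodic components. So a set of components of positive measure has entropy greater than $1-\eps$. Remark \ref{rem:limit} and \eqref{eq:entropy} finish the proof.
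\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:subshift}]
Suppose such a subshift carries an ergodic measure of entropy $h>0$. Apply Lemma \ref{lem:general} with $w=\one_{[0,1)}$ along the infinitely many $n$ with $\beta_n\le1/\log n$. As $\tau(w)=1/\sqrt2$, it gives $c\ge\sqrt{f^*}\ge h$. The variational principle yields $h(c)\le c$. For $c>1$, take the support of the law in Theorem \ref{thm:signs}, with $\phi(n)=\sqrt{2(1+\eps)\log\log n}$ and $\eps$ arbitrarily small.
\end{proof}

\noindent\textbf{Regular sequences.} Let $\mathbb G$ be the standard Gaussian measure on $\R^N$. A \textit{slab} is a set $\{x:|\langle v,x\rangle|\le t\}$ with $t>0$.

\begin{result}\label{res:gauss}
\textbf{(\v Sid\'ak \cite{Sid}, Anderson \cite{And})} Let $\mathcal C$ be a finite intersection of slabs, $\mathcal S$ a slab and $b\in\R^N$. Then $\mathbb G(\mathcal C\cap\mathcal S)\ge\mathbb G(\mathcal C)\mathbb G(\mathcal S)$ and $\mathbb G(\mathcal C-b)\le\mathbb G(\mathcal C)$.
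\end{result}

The second inequality shows that $\nu=\mathbb G(\,\cdot\mid\mathcal C)$ satisfies
\begin{equation}\label{eq:subgauss}
\int\exp\langle b,x\rangle\,d\nu\le\exp(\|b\|_2^2/2).
\end{equation}
The relative entropy obeys $\KL(\nu'|\nu)\ge\int g\,d\nu'-\log\int\exp(g)\,d\nu$. Taking $g$ linear gives
\begin{equation}\label{eq:mean}
\Big\|\int x\,d\nu'\Big\|_2^2\le2\KL(\nu'|\nu).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
Let $k_0$ be large, $\mu_N=\mathbb G(\,\cdot\mid\mathcal C_N)$ and $c_k=\exp(-\phi_k^2/2)+2^{-k}$. A non-exceptional slab \eqref{eq:slab} has measure at least $1-\exp(-\phi_k^2/2)$. An exceptional one has $\|v\|_2\le3Q$, so its measure is bounded below. Hence the product of the measures of the slabs of one window of level $k$ is at least $\exp(-C2^kc_k)$.

Fix $n\ge1$ and cut $[0,N)$ into consecutive blocks of length $n$, the last possibly shorter. Let $\nu$ be $\mathbb G$ conditioned only on the windows that lie within a single block. It is a product over the blocks, and each factor satisfies \eqref{eq:mean}. At level $k$, at most $\min(N2^{-k},8N/n)$ windows have been left out. By Result \ref{res:gauss},
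\[
\KL(\mu_N|\nu)=-\log\nu(\mathcal C_N)\le N\delta_n,\qquad\delta_n:=C\sum_{k\ge k_0}c_k\min(1,2^k/n),
\]
with $C$ independent of $k_0$. Note that $\delta_n\to0$. Apply the chain rule for relative entropy along the blocks, and then \eqref{eq:mean}. Since $j-n$ precedes the block of $j$, we obtain under $\mu_N$
\begin{equation}\label{eq:predict}
\frac1N\sum_{j=0}^{N-1}\E\big[\E(x_j\mid x_i,\ i\le j-n)^2\big]\le2\delta_n .
\end{equation}
For $n=1$ we have $\nu=\mathbb G$. The choice $g=-\lambda\|x\|_2^2/2$, with $\lambda=2\sqrt{\delta_1}$, then gives
\[
N^{-1}\E\|x\|_2^2\ge\lambda^{-1}\big(\log(1+\lambda)-2\delta_1\big)\ge1-2\sqrt{\delta_1}.
\]
This exceeds $(1+\eps)^{-2}$ if $k_0$ is large.

By \eqref{eq:subgauss}, the measures $\bar\mu_N$ of Remark \ref{rem:limit} are tight, and the squares of the coordinates are uniformly integrable. Under a limit point $\mu$ we thus have $\E X_0^2>(1+\eps)^{-2}$. Let $g$ be a bounded continuous function of finitely many coordinates with indices at most zero. By \eqref{eq:predict}, $|\E X_ng|\le\sqrt{2\delta_n}\,\|g\|_2$ under $\bar\mu_N$, and hence under $\mu$. This means that
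\[
\|\E_0X_n\|_2^2\le2\delta_n .
\]
The invariant $\sigma$-field is contained in $\F_0$ up to null sets. So $\|\E_0X_n\|_2^2$ is the average of the same quantity over the ergodic components. In each component it decreases to $\|\E_{-\infty}X_0\|_2^2$. Hence almost every component is regular, and in particular centred. Choose one which has variance greater than $(1+\eps)^{-2}$ and satisfies the bounds of Remark \ref{rem:limit}, and normalize it. This proves the first assertion.

For the second, run the construction with $\phi(n)=\sqrt{2\alpha'\log n}$, where $\alpha<\alpha'<\min(1,(1+\eps)\alpha)$. Then $\delta_n=O(n^{-\alpha'})$, so $\sum_l2^{l\alpha}\|\E_0X_{2^l}\|_2^2$ is finite in almost every component. By monotonicity, $\|\E_0X_n\|_2^2=O(n^{-\alpha})$ in these components.
\end{proof}

\section{\large\textbf{Limit of $\|A_n\|$ under Hannan's condition}}\label{sec:hannan}

Let $n_r=\lceil\exp\sqrt r\,\rceil$. Then $n_{r+1}/n_r\to1$, and $\sum_rn_r^{-c}<\infty$ for every $c>0$. We need an upper bound to go with Lemma \ref{lem:max}.

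\begin{lemma}\label{lem:upper}
Let $d$ be a stationary martingale difference sequence and $w$ a weight. Then
\begin{enumerate}
\item[(a)] $\limsup_rL^*_{n_r}(d;w)/\sqrt{2\log n_r}\le\tau(w)\|d_0\|_2$ almost surely;
\item[(b)] $\E\sup_{n\ge2}L_n^*(d;w)/\sqrt{\log n}\le C\|w\|_\infty\|d_0\|_2$, with an absolute constant $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a_j=\frac13|d_j|^2+\frac23\E_{j-1}|d_j|^2$ and $b_j=\frac13d_j^2+\frac23\E_{j-1}d_j^2$, so $|b_j|\le a_j$. By \eqref{eq:square}, the quantity $V$ of Result \ref{res:delyon} for $L_n(d;w,\theta)$ is
\[
V(\theta)=\frac1{2n}\sum_j|w(j/n)|^2a_j+\frac1{2n}\re\sum_jw(j/n)^2e(2j\theta)b_j .
\]

(a) Fix $\sigma>\tau(w)\|d_0\|_2$, $\eta>0$ and an integer $q\ge7$. By Lemma \ref{lem:ergodic}, almost surely for large $n$, we have $V\le2\sigma^2$ everywhere, and $V\le\sigma^2$ on the grid $(qn)^{-1}\Z/\Z$ outside a non-random set of $O(\log n)$ points. The probability that this holds and that $|L_n|>(1+\eta)\sigma\sqrt{2\log n}$ somewhere on the grid is $O(n^{-2\eta}+n^{-1/2}\log n)$. Apply the Borel--Cantelli lemma and \eqref{eq:bernstein}.

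(b) Assume $\|w\|_\infty=\|d_0\|_2=1$. Then $V\le a^*:=\sup_nn^{-1}\sum_{|j|<n}a_j$, and $\PP(a^*>t)\le4/t$ by the maximal ergodic inequality. Use \eqref{eq:bernstein} with $q=7$ and Result \ref{res:delyon} with $v=y^{3/2}$. The probability that the supremum in (b) exceeds $2y$ is at most
\[
4y^{-3/2}+14\sum_{n\ge2}n^{1-\sqrt y/2},
\]
which is integrable over $y\ge36$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hannan}]
Here $f$ is continuous, $D(\theta)$ is defined for every $\theta$, and we may assume $f^*>0$. Put $d_j^{(k)}=P_jX_{j+k}$. By regularity, $X_j=\sum_kd^{(k)}_{j-k}$, and the series converges absolutely almost surely. Fix a weight $w$ and let
\[
\Gamma_k=\sup_{n\ge2}\sup_\theta\frac{|Z_n(d^{(k)};w,\theta)|+|Z_n(d^{(k)}_{\cdot-k};w,\theta)|}{\sqrt{\log n}} .
\]
Lemma \ref{lem:upper}(b), for $w$ and $\mathrm iw$ and for the filtrations $\F_j$ and $\F_{j-k}$, gives $\E\Gamma_k\le C\sqrt{p_k}$. So $\sum_k\Gamma_k<\infty$ almost surely. For fixed $k$,
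\[
\big|Z_n(d^{(k)}_{\cdot-k};w,\theta)-e(k\theta)Z_n(d^{(k)};w,\theta)\big|\le|k|\TV(w)\,n^{-1/2}\max_{|j|\le n+|k|}|d_j^{(k)}| ,
\]
which tends to zero almost surely because $d_0^{(k)}\in L^2$. By dominated convergence in $k$, almost surely for every $\delta>0$,
\begin{equation}\label{eq:freeze}
\limsup_n\sup_{|\theta-\theta_0|\le\delta}\frac{|L_n(X;w,\theta)-L_n(D(\theta_0);w,\theta)|}{\sqrt{\log n}}\le\sum_k\min(1,2\pi|k|\delta)\Gamma_k .
\end{equation}
The right side tends to zero with $\delta$.

Cover $\T$ by finitely many arcs of radius $\delta$, and apply Lemma \ref{lem:upper}(a) to $D(\theta_0)$ at their centres. As $\delta\to0$, \eqref{eq:freeze} gives almost surely
\[
\limsup_rL^*_{n_r}(X;w)/\sqrt{2\log n_r}\le\tau(w)\sqrt{f^*}.
\]
Next choose $\theta_0$ with $2\theta_0\notin\Lambda$ and $f(\theta_0)$ close to $f^*$. Apply Lemma \ref{lem:max} to $D(\theta_0)$, with $N=\lfloor n/\log n\rfloor$ and $G=\{1,\dots,N\}$. The Borel--Cantelli lemma and \eqref{eq:freeze} give the matching bound for the lower limit. By Lemma \ref{lem:reduce}, the theorem holds along $n_r$. Finally, $\sqrt nA_n$ is a submatrix of $\sqrt{n+1}A_{n+1}$, so $\sqrt n\|A_n\|$ is non-decreasing. Since $n_{r+1}/n_r\to1$, the limit holds along all $n$.
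\end{proof}

\begin{thebibliography}{99}

\bibitem{Ada} R. Adamczak, \emph{A few remarks on the operator norm of random Toeplitz matrices}, J. Theoret. Probab. \textbf{23} (2010), 85--108.

\bibitem{ACH} H.-Z. An, Z.-G. Chen and E. J. Hannan, \emph{The maximum of the periodogram}, J. Multivariate Anal. \textbf{13} (1983), 383--400.

\bibitem{And} T. W. Anderson, \emph{The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities}, Proc. Amer. Math. Soc. \textbf{6} (1955), 170--176.

\bibitem{Ban} N. Bansal, \emph{On a generalization of iterated and randomized rounding}, Proceedings of STOC 2019.

\bibitem{BG} N. Bansal and S. Garg, \emph{Algorithmic discrepancy beyond partial coloring}, Proceedings of STOC 2017.

\bibitem{Bjo} M. Bj\"orklund, \emph{Completely positive entropy and Fourier central limit theorems for stationary random measures}, arXiv:2608.22342.

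\bibitem{BS} A. Bose and A. Sen, \emph{Another look at the moment method for large dimensional random matrices}, Electron. J. Probab. \textbf{13} (2008), 588--628.

\bibitem{Bou} J. Bourgain, \emph{Double recurrence and almost sure convergence}, J. Reine Angew. Math. \textbf{404} (1990), 140--161.

\bibitem{BDJ} W. Bryc, A. Dembo and T. Jiang, \emph{Spectral measure of large random Hankel, Markov and Toeplitz matrices}, Ann. Probab. \textbf{34} (2006), 1--38.

\bibitem{CMP} C. Cuny, F. Merlev\`ede and M. Peligrad, \emph{Law of the iterated logarithm for the periodogram}, Stochastic Process. Appl. \textbf{123} (2013), 4065--4089.

\bibitem{Del} B. Delyon, \emph{Exponential inequalities for sums of weakly dependent variables}, Electron. J. Probab. \textbf{14} (2009), 752--779.

\bibitem{Gia} A. Giannopoulos, \emph{On some vector balancing problems}, Studia Math. \textbf{122} (1997), 225--234.

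\bibitem{HM} C. Hammond and S. J. Miller, \emph{Distribution of eigenvalues for the ensemble of real symmetric Toeplitz matrices}, J. Theoret. Probab. \textbf{18} (2005), 537--566.

\bibitem{Han} E. J. Hannan, \emph{Central limit theorems for time series regression}, Z. Wahrsch. Verw. Gebiete \textbf{26} (1973), 157--170.

\bibitem{LRR} A. Levy, H. Ramadas and T. Rothvoss, \emph{Deterministic discrepancy minimization via the multiplicative weight update method}, Proceedings of IPCO 2017.

\bibitem{LL} Z. Lin and W. Liu, \emph{On maxima of periodograms of stationary processes}, Ann. Statist. \textbf{37} (2009), 2676--2695.

\bibitem{LM} S. Lovett and R. Meka, \emph{Constructive discrepancy minimization by walking on the edges}, SIAM J. Comput. \textbf{44} (2015), 1573--1582.

\bibitem{Mau} S. N. Maurya, \emph{Limiting spectral distribution of Toeplitz and Hankel matrices with dependent entries}, arXiv:2306.15533.

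\bibitem{Mec} M. W. Meckes, \emph{On the spectral norm of a random Toeplitz matrix}, Electron. Commun. Probab. \textbf{12} (2007), 315--325.

\bibitem{Ona} A. Onatski, \emph{Precise asymptotics for the norm of large random rectangular Toeplitz matrices}, arXiv:2509.04349.

\bibitem{PW} M. Peligrad and W. B. Wu, \emph{Central limit theorem for Fourier transforms of stationary processes}, Ann. Probab. \textbf{38} (2010), 2009--2022.

\bibitem{Rud} W. Rudin, \emph{Some theorems on Fourier coefficients}, Proc. Amer. Math. Soc. \textbf{10} (1959), 855--859.

\bibitem{SZ} R. Salem and A. Zygmund, \emph{Some properties of trigonometric series whose terms have random signs}, Acta Math. \textbf{91} (1954), 245--301.

\bibitem{SV} A. Sen and B. Vir\'ag, \emph{The top eigenvalue of the random Toeplitz matrix and the sine kernel}, Ann. Probab. \textbf{41} (2013), 4050--4079.

\bibitem{Sid} Z. \v Sid\'ak, \emph{Rectangular confidence regions for the means of multivariate normal distributions}, J. Amer. Statist. Assoc. \textbf{62} (1967), 626--633.

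\bibitem{Spe} J. Spencer, \emph{Six standard deviations suffice}, Trans. Amer. Math. Soc. \textbf{289} (1985), 679--706.

\bibitem{Wal} P. Walters, \emph{An Introduction to Ergodic Theory}, Springer, New York, 1982.

\end{thebibliography}

\end{document}
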